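\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\Opt}{\text{\normalfont\scshape Opt}}
\newcommand{\Rev}{\text{\normalfont\scshape Rev}}
\newcommand{\BRev}{\text{\normalfont\scshape BRev}}
\newcommand{\SRev}{\text{\normalfont\scshape SRev}}

\title{A Note on the Price of Dropping Convexity\\ When Selling I.I.D.\ Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Revenue maximization for an additive buyer is often relaxed by allowing her utility function to be non-convex. Giannakopoulos showed that this can overestimate the optimal revenue for two i.i.d.\ uniform goods, by a factor of at most $1.00075$ in his examples. We ask how large the factor can be, for i.i.d.\ values with bounded support and density, when allocations are kept in $[0,1]$. For two goods whose distribution is regular or has declining marginal revenue (DMR), the worst case is exactly $1+1/(2+2W(1/e))\approx1.391$, where $W$ is Lambert's function, and DMR distributions approach it. Regular distributions approach $9/(6+\ln5)\approx1.183$, which is the exact worst case among those whose monopoly price sells with probability at most $1/24$. With many DMR goods the factor can exceed $2-\varepsilon$. In all these settings the relaxation is exact for each good on its own.
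\end{abstract}

\section{Introduction}
A monopolist sells goods with i.i.d.\ values to one additive buyer. Truthful mechanisms correspond to convex utility functions~\cite{Rochet}, and the duality frameworks of~\cite{DDT13,GK14} bound their revenue by discarding convexity. For one good this costs nothing if the distribution is regular~\cite{Myerson} or has declining marginal revenue (DMR; see e.g.~\cite{CheGale}). Uniform distributions have both properties. Nevertheless, comparing with the optimal mechanisms of Pavlov~\cite{Pavlov}, Giannakopoulos~\cite{G} found that the relaxation is strictly loose for two goods uniform on $[c,c+1]$ with $0<c<0.092$. The ratio there is at most $1.00075$. Further examples appear in~\cite{DDT17}, for non-identical uniform goods, and in~\cite{GK15}, where a non-convex relaxed optimum for a power-law density is turned into a nearly optimal mechanism. One could therefore hope that convexity is always \emph{almost} free for well-behaved distributions.

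We show that it is not, and we compute its price. Throughout, distributions have bounded support and density. Put
\[
\omega=W(1/e)\approx0.27846,\qquad \beta=2+2\omega,\qquad \Gamma=1+\frac1\beta\approx1.3911,\qquad \gamma=\frac{9}{6+\ln5}\approx1.1827 .
\]
\emph{For two i.i.d.\ goods that are regular or DMR, the relaxed value is at most $\Gamma$ times the optimal revenue, and this is tight for DMR goods} (Theorem~\ref{thm:main}). For two regular goods, the setting emphasized in~\cite{G}, we give examples with ratio tending to $\gamma$. We prove the matching upper bound when the monopoly price sells with probability at most $1/24$ (Theorem~\ref{thm:regular}). We have not removed that condition, so over all regular distributions we only place the worst case in $[\gamma,\Gamma]$. For many DMR goods we give examples with ratio at least $2-\varepsilon$ (Theorem~\ref{thm:many}). The program in~\cite{G} also allows negative allocations. Our examples apply to it as well, so on them no dual solution of that framework certifies a better factor for any mechanism. Our upper bounds concern the program that drops convexity alone.

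The best earlier upper bound that we know for two regular goods is $2$. It is implicit in the benchmark of Cai, Devanur and Weinberg~\cite{CDW} and in an argument of Huang~\cite{Huang}. Our duals, like the bounds of Hart and Nisan~\cite{HN} and of~\cite{CDW}, treat the more valuable good differently from the other. The constant $\omega$ comes from the optimal revenue $\beta$ of two equal-revenue goods~\cite{HN}. Giannakopoulos and Hahn~\cite{GH} recently proved that the optimal revenue from two i.i.d.\ goods is at most $1+\omega$ times that of separate selling, improving the factor $1+1/e$ of~\cite{HN}. We will see that for the relaxation the sharp factor over regular distributions is $3/2$. Both of those results therefore need convexity, even for regular goods.

\section{The Relaxation and a Dual Bound}
Values are drawn independently from a distribution $F$ with bounded density $f$, whose support lies in $[0,\infty)$ and has a largest point $H$. Write $\bar F=1-F$, $R(t)=t\bar F(t)$ and $r=\max R$. Let $\cU$ be the set of functions $u:[0,\infty)^n\to[0,\infty)$ that are nondecreasing and $1$-Lipschitz in each coordinate, and let
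\[
\cR(u)=\E[\nabla u(\mathbf X)\cdot\mathbf X-u(\mathbf X)],\qquad
\Opt=\sup_{u\in\cU}\cR(u),\qquad
\Rev=\sup_{u\in\cU\text{ convex}}\cR(u).
\]
Then $\Rev$ is the optimal revenue over all lotteries~\cite{Rochet,HN}. In bounding it we may take $u$ symmetric with $u(\mathbf 0)=0$, so that $u(\x)\le\sum_jx_j$. It is at least the revenue $\SRev=nr$ of separate selling and the revenue $\BRev$ of the best full-bundle price. We have $n=2$ until Sect.~\ref{sec:many}.

We call $F$ \emph{regular} if its support is an interval, inside which $f>0$ and $\varphi(t)=t-\bar F(t)/f(t)$ is nondecreasing. We call it \emph{DMR} if $R$ is concave on $[0,H]$, which holds when $t^2f(t)$ is nondecreasing there. In both cases there is a price $p^*$ such that
\begin{equation}\label{eq:peak}
R\text{ is concave and nondecreasing on }[0,p^*],\text{ and nonincreasing on }[p^*,\infty).
\end{equation}
For DMR this is immediate. For regular $F$ we have $R'=1$ below the support and $R'=-\varphi f$ inside it. While $\varphi<0$, the latter equals $\bar F\cdot|\varphi|/(t+|\varphi|)$, which is nonincreasing and at most $1$. Under~\eqref{eq:peak} the relaxation is exact for one good, since $\cR(u)=-u(0)-\int R'u'\le r$.

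We write $Z,Z_1,Z_2,\dots$ for independent \emph{equal-revenue} variables: $\Pr[Z>z]=1/z$ for $z\ge1$. Integration gives
\[
Q(z):=\Pr[Z_1+Z_2\ge z]=\frac2z+\frac{2\ln(z-1)}{z^2}\qquad(z\ge2).
\]
In particular $Q(6)=1/(2\gamma)$. Since $\ln(1/\omega)=1+\omega$, the maximum of $zQ(z)$ is $\beta$, attained at $z=1+1/\omega$.

All our examples use the same non-convex function,
\begin{equation}\label{eq:primal}
u_{a,b}(\x)=\Big(\sum_jx_j-\max_jx_j-a\Big)^++\Big(\max_jx_j-b\Big)^+ .
\end{equation}
It charges $b$ for the buyer's favourite good and $a$ for the rest. Its partial derivatives are $0$ or $1$ almost everywhere, so $u_{a,b}\in\cU$, and
\[
\cR(u_{a,b})=a\Pr\Big[\sum_jX_j-\max_jX_j>a\Big]+b\Pr\Big[\max_jX_j>b\Big].
\]
On the dual side we use the following explicit coupling.

\begin{lemma}\label{lem:dual}
Under~\eqref{eq:peak}, $\Opt\le2r+G$, where $G=\int_0^\infty\min\{tf(t),\bar F(t)\}^2\,dt$.
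\end{lemma}
\begin{proof}
Let $h=(R')^+=(\bar F-tf)^+$ and $\kappa=\bar F-h=\min\{tf,\bar F\}$. By~\eqref{eq:peak} we may take $h$ nonincreasing and right-continuous, with values in $[0,1]$, and $\int h=\int(R')^-=r$. Let $X,Y$ be the two values, and let $A\ge0$ be independent of them with $\Pr[A>t]=h(t)$. For nondecreasing $1$-Lipschitz $g$,
\[
\E[Xg'(X)]=\int(\bar F-h)g'+\int(R')^-g'\le\E g(X)-\E g(A)+r .
\]
Applying this in both coordinates of $u\in\cU$ gives
\[
\cR(u)\le2r+\E\big[u(X,Y)\one_{X<Y}-u(A,Y)\big]+\E\big[u(X,Y)\one_{Y<X}-u(X,A)\big].
\]
Fix $Y=y$ and put $g=u(\cdot,y)$ and $\sigma=\bar F(y)$. Let $\xi$ and $\alpha$ be the nonincreasing quantile functions of $X$ and $A$. Since $g$ is nonnegative, nondecreasing and $1$-Lipschitz,
\[
\E[g(X)\one_{X<y}]-\E g(A)\le\int_0^{1-\sigma}\big(\xi(s+\sigma)-\alpha(s)\big)^+ds=\int_0^\infty(\kappa(t)-\sigma)^+dt .
\]
The equality holds because $\alpha(s)\le t<\xi(s+\sigma)$ means $h(t)\le s<\bar F(t)-\sigma$, up to a null set. As $\bar F(Y)$ is uniform on $[0,1]$, averaging over $Y$ gives $G/2$. The other expectation is bounded in the same way.
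\end{proof}

On $[0,p^*]$ we have $\kappa^2=(R/t-R')^2=h^2-(R^2/t)'$, and beyond $p^*$ we have $\kappa=R/t$. Hence
\begin{equation}\label{eq:G}
G=\int_0^\infty h^2-\Delta\le r,\qquad\text{where}\quad\Delta=\int_{p^*}^\infty\frac{r^2-R(t)^2}{t^2}\,dt\ge0 .
\end{equation}
For $t\ge r$ we also have $\int_0^th(1-h)\ge h(t)\,(t-\int_0^th)\ge h(t)\int_t^\infty h\ge\int_t^\infty h^2$, that is,
\begin{equation}\label{eq:h}
\int_0^th\ge\int_0^\infty h^2\qquad(t\ge r).
\end{equation}

To bound $\Rev$ in our examples we use a truncated form of the argument by which Hart and Nisan~\cite{HN} prove bundling optimal.

\begin{lemma}\label{lem:HN}
Let $0\le\delta\le1/4$ and $a=1-\delta<H$. Let $u\in\cU$ be convex and symmetric, put $g(s)=u(a,s-a)$, and let $\sigma$ be the measure on $[2a,\infty)$ with $\sigma([2a,s])=g'(s+)\le1$. Then
\[
\int_{[a,H]^2}\frac{\nabla u(\x)\cdot\x-u(\x)}{(x_1+\delta)^2(x_2+\delta)^2}\,d\x\le\int p\,Q(p+2\delta)\,d\sigma(p).
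\]
\end{lemma}
\begin{proof}
By convexity and symmetry, $d(\x)=g(x_1+x_2)-u(\x)$ is nonnegative on the square and zero on its two lower edges. Put $d$ in place of $u$ on the left and integrate by parts. The upper edges contribute nonnegative terms. In the interior, $d$ is multiplied by the density and by
\[
\frac{2x_1}{x_1+\delta}+\frac{2x_2}{x_2+\delta}-3\ge4a-3\ge0 .
\]
So replacing $u$ by $g(x_1+x_2)$ does not decrease the left side. Finally, $sg'(s+)-g(s)\le\int_{[2a,s]}p\,d\sigma(p)$, and $(t+\delta)^{-2}$ is the density of $Z-\delta$ on $[a,\infty)$.
\end{proof}

\section{The case of two regular or DMR goods}
\begin{theorem}\label{thm:main}
For two i.i.d.\ goods whose distribution satisfies~\eqref{eq:peak}, and in particular for regular or DMR goods,
\[
\Opt\le\Gamma\max\{\SRev,\BRev\}\le\Gamma\cdot\Rev .
\]
There are DMR distributions for which $\Opt/\Rev$ is arbitrarily close to $\Gamma$.
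\end{theorem}

\subsection{The Extremal Distributions}
Let $F_{b,\tau}$ have density proportional to
\begin{equation}\label{eq:example}
(1+\tau\one_{t\ge b})/t^2\qquad\text{on }[1,b^2].
\end{equation}
This distribution is DMR. As $b\to\infty$ with $\tau$ fixed, its normalizing constant tends to $1$, so we integrate against~\eqref{eq:example} directly. We take $\tau=\omega$, which makes separate selling and bundling equally profitable in the limit. (Such a balance also underlies Rubinstein's lower bound for simple mechanisms~\cite{Rubinstein}.) The function~\eqref{eq:primal} earns from ordinary and very high values at once: $\cR(u_{1,b})\to1+2(1+\omega)=1+\beta$. It remains to show that $\Rev\le\beta+o(1)$.

Let $u$ be convex and symmetric with $u(\mathbf 0)=0$. Apply Lemma~\ref{lem:HN} with $\delta=0$ and put $\alpha=\sigma([2,\sqrt b])$. All error terms below are uniform in $u$. We have $pQ(p)\le\beta$ always, and $pQ(p)=2+o(1)$ for $p>\sqrt b$. So the part $(x_1x_2)^{-2}$ of the joint density contributes at most $\alpha\beta+2(1-\alpha)+o(1)$.

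The rest of the density lies on $[b,b^2]^2$ and on two strips. The square contributes $O(\ln b/b)$, because the payment is at most $x_1+x_2$. On the strip $x_1<b\le x_2$ the remaining density is $\omega(x_1x_2)^{-2}$, and the term $x_1\partial_1u$ again contributes $O(\ln b/b)$. For the other terms, $u(x_1,b)\ge g(b+1)\ge\alpha(b-\sqrt b)$ gives
\[
\int_b^{b^2}\frac{x_2\partial_2u-u}{x_2^2}\,dx_2=\frac{u(x_1,b^2)}{b^2}-\frac{u(x_1,b)}{b}\le1-\alpha+o(1).
\]
In total, $\cR(u)\le\alpha\beta+(2+2\omega)(1-\alpha)+o(1)=\beta+o(1)$. This proves the second claim of Theorem~\ref{thm:main}.

\subsection{The Matching Upper Bound}
If $G\le r/(1+\omega)$, then Lemma~\ref{lem:dual} gives $\Opt\le\Gamma\cdot\SRev$. So assume that $G>r/(1+\omega)$. We show that $\Gamma\cdot\BRev\ge2r+G$.

\paragraph{High monopoly price: $p^*\ge4r$.}
Scale the values so that $2r+G=\beta+1$. We need $\BRev\ge\beta$. Our assumption gives $r<1+\omega$ and $\int h^2\ge G>1$. Take
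\[
p=1+1/\omega\approx4.5911,\qquad m=p/2 .
\]
By~\eqref{eq:G}, $p^*\ge4r\ge4(\beta+1)/3>p$, so $R$ is concave and nondecreasing on $[0,p]$. Write $R(1)=1-d$, $R(m)=\rho=1+\varepsilon$ and $\eta=h(1)$. Then $d\ge0$, and~\eqref{eq:h} gives $0\le\varepsilon\le\omega$.

On $[0,1]$ we have $1-h^2\ge(1+\eta)(1-h)$, so $\int h^2\ge1$ implies $(1+\eta)d\le\int_1^\infty h^2$. Monotonicity of $h$ bounds this integral in two ways:
\[
\int_1^\infty h^2\le\eta(\omega+d),\qquad
\int_1^\infty h^2\le\eta(d+\varepsilon)+\frac{d+\varepsilon}{m-1}(r-\rho)\le\Big(\eta+\frac14\Big)(d+\varepsilon).
\]
The first bound gives $d\le\omega$. The second gives $d\le\frac58(d+\varepsilon)$, that is, $d\le\frac53\varepsilon$.

For $x\le m$ we have $\bar F(p-x)\ge\rho/(p-x)$. Integrating by parts, the bundle price $p$ therefore earns
\[
p\Big(\bar F(m)^2+2\int_0^m\bar F(p-x)\,dF(x)\Big)\ge2\rho(1+J)-\frac{4\rho^2}{p},
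\qquad J=p\int_0^m\frac{R(t)\,dt}{t(p-t)^2}.
\]
With $t$ in place of $R(t)$, the last expression equals $1$. With $\min\{t,1\}$ in its place, it equals $J_1=(2+\ln(p-1))/p=(3+\omega)/p\approx0.7141$. By concavity, on $[0,m]$,
\[
R(t)\ge(1-d)\min\{t,1\}+\frac{d+\varepsilon}{m-1}(t-1)^+ .
\]
As $J_1<0.72$ and $(1-J_1)/(m-1)>0.22$, we get $J\ge J_1-d/2+0.22\varepsilon$. Since $2+2J_1-4/p=\beta$, expanding gives
\begin{align*}
\BRev&\ge\beta-d+\varepsilon\big(2.44+2J_1-8/p-d-(4/p-0.44)\varepsilon\big)\\
&\ge\beta-d+\varepsilon(2.12-d-0.44\varepsilon)\ \ge\ \beta-d+\tfrac53\varepsilon\ \ge\ \beta ,
\end{align*}
where we used $d,\varepsilon\le\omega<0.28$.

\paragraph{Low monopoly price: $p^*<4r$.}
Now scale so that $r=1$; thus $1\le p^*<4$. Put $\eta=(1-\int h^2)/3$. By~\eqref{eq:G},
\begin{equation}\label{eq:small}
3\eta+\Delta=1-G<\frac{\omega}{1+\omega}<\frac29 .
\end{equation}
The concave function $R_0(t)=\int_0^th$ has $R_0(4)=1$, and $R_0(1)\ge1-3\eta$ by~\eqref{eq:h}. Let $V$ equal $0$, $Z$ or $4$ with probabilities $3\eta$, $1-4\eta$ and $\eta$. Comparing $R_0$ with its chords shows that $\Pr[V\ge t]\le R_0(t)/t\le1/t$ for all $t>0$. Let $T\ge p^*$ be independent of $V$, with $\Pr[T>t]=R(t)$ for $t\ge p^*$. Then $\bar F(t)=\Pr[T>t]\,R_0(t)/t$, so $F$ stochastically dominates the law of $\min\{V,T\}$. Primes denote independent copies.

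We offer the bundle at price $4$. Without truncation by $T$ this would earn
\[
4\Pr[V+V'\ge4]=2-2\eta+4\eta^2+\tfrac12(1-4\eta)^2\ln3\ge2.549-6.4\eta .
\]
Truncation loses a sale only in one of the three events
\[
V+V'\ge4>T+V',\qquad V+V'\ge4>V+T',\qquad\{T+T'<4,\ V>T,\ V'>T'\}.
\]
Let $\xi=\one_{T<3}/T$, $\mu=\E\xi$ and $\nu=\Pr[T<4]$. Since $T,T'\ge1$, the third event has probability at most $\mu^2$. Each of the first two has probability at most $\frac34\eta\nu+(1-4\eta)\E[j(T)\one_{T<3}]$, where
\[
j(t)=\int_1^{4-t}\frac{dy}{y^2(4-y)}=\frac1{16}\ln\frac{3(4-t)}{t}+\frac{3-t}{4(4-t)} .
\]
The function $tj(t)$ is concave on $[1,3]$. At $t=1.8$ its value is below $0.392$ and its derivative lies in $(0,0.011)$, while at $t=2$ its derivative is negative. Hence $j(t)\le0.4/t$, and the lost revenue is at most
\begin{equation}\label{eq:loss}
6\eta\nu+\big(3.2(1-4\eta)+4\mu\big)\mu .
\end{equation}

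To bound $\mu$ and $\nu$, note that $\Delta=\E[1/\min\{T,T'\}]$. This gives $4\Delta\ge\nu(2-\nu)$, so~\eqref{eq:small} yields $\nu<2/3$ and then $\nu\le3\Delta$. It also gives $\mu\le\Delta<2/9$ and, because $\min\{\xi,\xi'\}\le3\xi\xi'$,
\[
\Delta\ge\E\max\{\xi,\xi'\}\ge2\mu-3\mu^2 .
\]
Therefore $\mu<1/7$, and then $\mu\le7\Delta/11$. So~\eqref{eq:loss} is at most $2.4\Delta+10\eta\Delta$. By AM--GM, $(1.1\eta+0.1\Delta)(3\eta+\Delta)\ge2.5\eta\Delta$, so~\eqref{eq:small} implies $10\eta\Delta\le1.1\eta+0.1\Delta$. Altogether,
\[
\BRev\ge2.549-2.5(1-G)\ge2+2.5\Big(G-\frac1{1+\omega}\Big).
\]
Since $2\Gamma=2+1/(1+\omega)$, we get $\Gamma\cdot\BRev\ge2+G$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{The case of two regular goods}
The distributions $F_{b,\omega}$ are not regular for large $b$. Shifting the equal-revenue distribution downwards is another way to make bundling less attractive, and it preserves regularity.

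\begin{theorem}\label{thm:regular}
For two i.i.d.\ goods, the supremum of $\Opt/\Rev$ over regular distributions with a monopoly price $p^*$ such that $\bar F(p^*)\le1/24$ is exactly $\gamma=9/(6+\ln5)$.
\end{theorem}

\subsection{The Extremal Distributions}
Let $0\le\delta\le1/4$, and let $f$ be proportional to $(t+\delta)^{-2}$ on $[1-\delta,H]$. Then $\varphi(t)=(t+\delta)^2/(H+\delta)-\delta$, so $F$ is regular. If $\delta>0$, then $\bar F(p^*)\to0$ as $H\to\infty$. Moreover $\cR(u_{1-\delta,\sqrt H})\to3-\delta$, while Lemma~\ref{lem:HN} gives
\[
\Rev\le\sup_{z\ge2}\,(z-2\delta)Q(z)+o(1).
\]
The derivative of $(z-2\delta)Q(z)$ has the sign of
\[
\frac{2\delta z}{z-4\delta}+\frac{z}{z-1}\cdot\frac{z-2\delta}{z-4\delta}-\ln(z-1),
\]
which decreases in $z$. For $\delta=(15\ln5-18)/(24+10\ln5)\approx0.153$ it vanishes at $z=6$. Hence
\[
\liminf_{H\to\infty}\frac{\Opt}{\Rev}\ge\frac{3-\delta}{(6-2\delta)Q(6)}=\gamma .
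\]
The choice $\delta=0$ has $r=1$ and $\Opt\ge3-o(1)$. So the bound $\Opt\le\frac32\SRev$, which follows from Lemma~\ref{lem:dual} and~\eqref{eq:G}, is tight for regular goods.

\subsection{The Matching Upper Bound}
Lemma~\ref{lem:dual} is slightly loose on the shifted distributions, so we use a dual solution adapted to the shift.

\paragraph{Normalization.}
For $z\ge1$, let $v(z)$ be the point of the support with $\bar F(v(z))=1/z$. Regularity says that $qv(1/q)$ is concave in $q$; equivalently, $v$ is concave. Since $v(1)\ge0$ we have $v'/v\le1/(z-1)$, so $v(z)/z^{4/3}$ has a maximizer $\zeta\in[1,4]$. Replace $v(z)$ by $v(\zeta z)$, now defined for $z\ge1/\zeta$, and put $a=v(1)$. The first-order conditions at $\zeta$ and concavity give
\begin{equation}\label{eq:support}
v(z)\le\tfrac{4a}{3}\big(z-\tfrac14\big)\ \text{ for all }z,\qquad v'(z)\ge\tfrac{4a}3\ \text{ for }z<1,\qquad v'(z)\le\tfrac{4a}3\ \text{ for }z>1 .
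\end{equation}
Scale the values so that $v'(6-)=1$, and let $L(z)=z-\delta$ be the corresponding tangent. Since $6\zeta\le24$, the hypothesis makes $v(z)/z$ nondecreasing up to $z=6$, so $\delta\ge0$. Also $1\le4a/3$ and $a\le L(1)$. Thus
\[
3/4\le a\le1-\delta\le1 .
\]
The function $D=L-v\ge0$ is convex and vanishes at $6$, so it is nonincreasing up to $6$ and $D(5)\le D(1)/5$. The root $\varrho(z)=z-v(z)/v'(z)$ of the tangent at $z$ is nonincreasing in $z$. It lies in $[\delta,1/4]$ for $1<z<6$ and is at most $\delta$ for $z>6$.

\paragraph{The dual solution.}
Each value has the form $x(q)=v(1/q)$, with $q$ uniform on $(0,\zeta)$. On the triangle $0<s<q<\zeta$, where $s$ belongs to the more valuable good, define
\[
(\lambda_1,\lambda_2)=
\begin{cases}
\big(s(1+2\delta q-3\delta s),\ s-\delta s^2\big),& s<q\le1,\\
\big(s(1+2\delta-3\delta s),\ s\big),& s\le1<q,\\
(s,\ s),&1<s<q .
\end{cases}
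\]
Here $\lambda_1\ge0$ is continuous in $q$, and $\lambda_2$ is continuous in $s$ and vanishes at $s=0$. They agree on the diagonal, and $\partial_q\lambda_1+\partial_s\lambda_2=1$. Multiply this identity by $u(x(q),x(s))\ge0$ and integrate by parts. The diagonal terms cancel, leaving
\[
\iint u\ge\iint\big(\lambda_1|x'(q)|\,\partial_1u+\lambda_2|x'(s)|\,\partial_2u\big).
\]
The other triangle is treated alike. Since $0\le\partial_ju\le1$,
\begin{equation}\label{eq:flow}
\zeta^2\,\Opt\le2\iint_{s<q}\Big[\big(x(q)-\lambda_1|x'(q)|\big)^++\big(x(s)-\lambda_2|x'(s)|\big)^+\Big]ds\,dq .
\end{equation}
Put $z=1/q$ and $k=x(q)/|x'(q)|=v(z)/(z^2v'(z))=q-\varrho(z)q^2$. The first summand is $|x'(q)|(k-\lambda_1)^+$.

\paragraph{The part $q\le1$.}
The second summand is $(v-Lv')^+$ evaluated at $1/s$. Now $v-Lv'=(\delta-\varrho)v'=-L^2(v/L)'$, so its contribution to~\eqref{eq:flow} is
\[
2\int_6^\infty\Big(1-\frac1z\Big)\frac{L^2}{z^2}\Big(-\frac vL\Big)'dz\le\frac{2v(6)}{L(6)}=2 .
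\]
Since $\int_0^q\lambda_1\,ds=q^2/2$, the first summand without its positive part would contribute $\int_0^1(q^2x)'\,dq=a$. For the correction, put $e=(\varrho-\delta)q^2\le(\frac14-\delta)q^2$. Then
\[
k-\lambda_1=(q-s)(1-\delta q-3\delta s)-e\ge(q-s)(1-4\delta q)-e ,
\]
so $2\int_0^q(\lambda_1-k)^+ds\le(e^+)^2/(1-4\delta q)\le q^2e^+/4$ for $q<1$. Using $(\varrho-\delta)v'=D-LD'$, the correction is at most
\[
\frac14\int_1^6\frac{D-LD'}{z^4}\,dz\le\frac14\int_1^6\frac{D-zD'}{z^2}\,dz=\frac{D(1)}4 .
\]

\paragraph{The part $q>1$.}
The second summand is the positive part of the derivative of the concave function $sx(s)$. This function lies in $[0,1]$ because $v(z)\le L(z)\le z$, so the integral over $s$ is at most $1$. For the first summand write $x=x(q)=a\xi$ with $\xi\in[0,1]$. By~\eqref{eq:support}, $z\ge(1+3\xi)/4$ and $k\le12\xi/(1+3\xi)^2\le1$. Hence only $s\le1$ matters. There $\lambda_1$ is nondecreasing in $s$, so
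\[
2\int_0^q(k-\lambda_1)^+ds=\max_{0\le t\le1}\big(2kt-t^2-2\delta t^2(1-t)\big)\le k^2 .
\]
Moreover,
\[
k^2|x'(q)|=kx\le\frac{12a\xi^2}{(1+3\xi)^2}\le0.27a+\frac x2 .
\]
For the last step, $(0.27+\xi/2)(1+3\xi)^2-12\xi^2$ is the sum of $4.5\,\xi(\xi-\frac34)^2$ and $0.18\xi^2-0.41125\xi+0.27$, and this quadratic has no real root. Adding the two parts,
\begin{equation}\label{eq:regopt}
\zeta^2\,\Opt\le2+a+\frac{D(1)}4+\int_1^\zeta\Big(2+0.27a+\frac{x(q)}2\Big)dq .
\end{equation}

\paragraph{The mechanism.}
Offer the bundle at the price
\[
p=v(1)+v(5)=4+2a+D(1)-D(5)\ge4+2a+\tfrac45D(1).
\]
By concavity, a buyer with values $v(z_1),v(z_2)$ accepts if $z_1,z_2\ge1$ and $z_1+z_2\ge6$. If $z_1<1$ and $v(z_1)=x$, she accepts whenever $z_2\ge5+a-x$, because $v'\ge1$ on $(5,6)$ and $0\le a-x\le1$. The same holds with the goods exchanged. Recalling that $Q(6)=1/(2\gamma)$, we get
\[
\gamma\zeta^2\,\BRev\ge\frac p2+\int_1^\zeta\frac{2\gamma p}{5+a-x(q)}\,dq .
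\]
Compare this with~\eqref{eq:regopt}. First, $p/2\ge2+a+D(1)/4$. Second, by AM--GM,
\[
\Big(2+0.27a+\frac x2\Big)(5+a-x)\le\frac{(9+1.54a)^2}{8}\le2\gamma(4+2a)\le2\gamma p .
\]
By convexity, the middle inequality needs checking only at the endpoints. At $a=3/4$ it follows from $12.9<11\gamma$, and at $a=1$ from $13.9<12\gamma$. Thus $\Opt\le\gamma\cdot\BRev$, which proves Theorem~\ref{thm:regular}.\qed

\section{The case of many goods}\label{sec:many}
With more goods the loss can be larger, although it stays bounded. The upper bound below is Huang's argument~\cite{Huang} for $\Rev\le\SRev+\frac{\pi^2}6\BRev$. We only observe that~\eqref{eq:peak} can replace convexity in it.

\begin{theorem}\label{thm:many}
For every $\varepsilon>0$ and all large $n$, there are $n$ i.i.d.\ DMR goods with $\Opt\ge(2-\varepsilon)\Rev$. For any number of i.i.d.\ goods that are regular or DMR, $\Opt\le(1+\pi^2/6)\Rev$.
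\end{theorem}
\begin{proof}
Let $N=\sum_{j\le n}Z_j-\max_{j\le n}Z_j$. For $i\ge2$, the $i$-th largest $Z_j$ has mean $n/(i-1)$. So $\E N=n\tau$, where $\tau=\sum_{i=1}^{n-1}1/i$. Fix $n$, take the distribution $F_{b,\tau}$, and let $b\to\infty$.

Let $u$ be convex and symmetric with $u(\mathbf 0)=0$, and put $\alpha=u(b,0,\dots,0)/b\in[0,1]$. Split the payment into $x_j\partial_ju-u$ and $\sum_{i\ne j}x_i\partial_iu$, where $x_j$ is the largest value. For the first part, profiles with two values above $b$ contribute $O(\ln b/b)$. Otherwise fix $\x_{-j}\in[1,b)^{n-1}$. Integrating over $x_j\ge\max\x_{-j}$ against~\eqref{eq:example} gives at most
\[
(1+\tau)\frac{u(\x_{-j},b^2)}{b^2}-\tau\frac{u(\x_{-j},b)}{b}\le1+\tau-\tau\alpha+o(1).
\]
For the second part, profiles with a value above $\sqrt b$ contribute $o(1)$, because $N$ is integrable and the joint density is at most $(1+\tau)^n$ times that of $(Z_1,\dots,Z_n)$. On the remaining profiles convexity gives $\partial_iu(\x)\le u(\x+b\,\mathbf e_i)/b\le\alpha+n/\sqrt b$, so they contribute at most $\alpha n\tau+o(1)$. The terms in $\alpha$ cancel, and $\Rev\le n(1+\tau)+o(1)$.

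On the other hand, $\cR(u_{a,b})\to a\Pr[N>a]+n(1+\tau)$. The variable $\sum_j\min\{Z_j,n\}-n$ is at most $N$, has mean $n\ln n$, and has variance at most $2n^2$. For $a=n\ln n-n\sqrt{\ln n}$, Chebyshev's inequality gives $\Pr[N>a]\ge1-2/\ln n$. Since $1+\tau\sim\ln n$, the first claim follows.

For the second claim, let $u\in\cU$, without loss with $u(\mathbf 0)=0$, and put $w=\sum_jx_j-u$. Then $w\in\cU$ and $\cR(u)=\E w-\sum_j\E[X_j\partial_jw]$. For nondecreasing $1$-Lipschitz $g$, condition~\eqref{eq:peak} gives
\[
\E g(X)-g(0)-\E[Xg'(X)]=\int R'g'\le r .
\]
We use the subadditivity of entropy for independent variables~\cite[Ch.~4]{BLM}: $\operatorname{Ent}(Y)\le\sum_j\E\operatorname{Ent}_j(Y)$ for bounded $Y=Y(\mathbf X)\ge0$. Here $\operatorname{Ent}(Y)=\E[Y\ln Y]-\E Y\ln\E Y$, and $\operatorname{Ent}_j$ is conditional on $\mathbf X_{-j}$. Apply it to $Y=\one_{w\le t}$, use $-y\ln y\le1-y$ for $t\ge w(\mathbf X_{-j},0)$, and integrate over $t$:
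\[
-\int_0^\infty\Pr[w\le t]\ln\Pr[w\le t]\,dt\le\sum_j\E[w(\mathbf X)-w(\mathbf X_{-j},0)]\le nr+\sum_j\E[X_j\partial_jw].
\]
Hence $\cR(u)\le nr+\int_0^\infty\psi(\Pr[w>t])\,dt$, where $\psi(y)=y+(1-y)\ln(1-y)$ is increasing. Since $\Pr[w>t]\le\min\{1,\BRev/t\}$, the integral is at most $\BRev\int_0^1\psi'(y)\,dy/y=\frac{\pi^2}6\BRev$.
\end{proof}

\end{document}
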